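\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[algo2e,ruled]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{The Sharp Price of Parameter-Agnostic Optimization\\ under Relaxed Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On $(L_0,L_1)$-smooth objectives, untuned Normalized SGD with Momentum (NSGD-M) is known to have an average gradient norm of $\widetilde O\big((e^{L_1^2}(\Delta+L_0)+\sigma)T^{-1/4}\big)$ after $T$ queries, where $\Delta$ is the initial gap and $\sigma$ the noise level. We determine the best dependence on $L_1$ that any algorithm can have in a guarantee of this form. A guarded version of NSGD-M, which knows neither the problem parameters nor $T$, achieves
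\[
O\bigg(\frac{\Delta+L_0+\sigma}{T^{1/4}}+\frac{\Delta+L_0}{T}\exp\Big(\frac{L_1^{4/3}}{\log^{1/3}(e+L_1)}\Big)\bigg).
\]
The leading term contains neither $L_1$ nor a logarithm. We then prove that the remaining exponent, including its logarithmic correction, is optimal up to a constant factor among all randomized first-order algorithms. More generally, we find the optimal trade-off between the coefficient of $\Delta+L_0$ and the coefficient of $\sigma$, and one algorithm attains the whole trade-off curve.
\end{abstract}

\section{Introduction}

We study the problem
\[
\min_{x\in\R^d}F(x)
\]
for a possibly non-convex $F$ that is accessed through unbiased stochastic gradients with variance at most $\sigma^2$. If $\nabla F$ is Lipschitz, the optimal rate for the gradient norm after $T$ queries is $T^{-1/4}$ \citep{arjevani}. Normalized methods attain this rate even when they are \emph{parameter-agnostic}, that is, given no information about the problem constants \citep{yang,hubler25}.

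Experiments on language models led \citet{jzhang} to the weaker condition of $(L_0,L_1)$-smoothness,
\[
\norm{\nabla^2F(x)}\le L_0+L_1\norm{\nabla F(x)}.
\]
Now a step of length $r$ can multiply the gradient by $e^{L_1r}$, so not knowing $L_1$ is dangerous. The main theorem of \citet[Theorem 2]{hubler} states that NSGD-M with stepsizes $t^{-3/4}/7$ nevertheless satisfies
\begin{equation}\label{eq:old}
R_T:=\frac1T\sum_{t=1}^T\E\norm{\nabla F(x_t)}
\le\widetilde O\bigg(\frac{e^{L_1^2}(\Delta+L_0)+\sigma}{T^{1/4}}\bigg),
\end{equation}
where $\Delta=F(x_1)-\inf F$. They also show that a family of normalized momentum methods must pay a factor $e^{\Omega(L_1)}$ in the leading term. They leave open whether another stochastic method avoids the exponential, and they ask for lower bounds that cover all parameter-agnostic first-order methods. We therefore ask:
\begin{quote}
\emph{What is the smallest dependence on $L_1$ that any parameter-agnostic algorithm can have in \eqref{eq:old}, and must it multiply the leading term?}
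\end{quote}

\subsection{Our Contributions}

We answer this question with matching bounds.
\begin{enumerate}[label=\alph*)]
\item We introduce Guarded NSGD-M. Under the assumptions of \eqref{eq:old}, and for every $T$, it satisfies
\[
R_T=O\bigg(\frac{\Delta+L_0+\sigma}{T^{1/4}}
+\frac1T\min\Big\{e^{L_1^{4/3}/\log^{1/3}(e+L_1)}(\Delta+L_0),\ e^{L_1}(\Delta+L_0+\sigma)\Big\}\bigg).
\]
Compared with \eqref{eq:old}, the exponential moves to a term of order $1/T$, its exponent is smaller, and the factor $\log T$ disappears.

\item We prove a lower bound for all randomized first-order algorithms. If an algorithm guarantees $R_T\le(A(L_1)(\Delta+L_0)+B(L_1)\sigma)T^{-1/4}$ with $A,B\ge1$, then
\[
\log A(L_1)=\Omega\bigg(L_1+\Big(\frac{L_1^4}{\log(L_1B(L_1))}\Big)^{1/3}\bigg).
\]
Guarded NSGD-M matches this for all $B$ simultaneously. In particular, both exponents in a) have the optimal order.
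\end{enumerate}
This settles the two questions of \citet{hubler} for the measure $R_T$ of their theorem, which charges every queried point. The lower bound does not apply to the easier task of returning one good point. For that task our method has polynomial complexity (Corollary~\ref{cor:tail}).

\subsection{Related Work}

\paragraph{Parameter-Agnostic Algorithms.}
Besides \eqref{eq:old}, the closest result is Theorem 3.6 of \citet{liu}. Under bounded variance, it gives $R_T=O(L_1\Delta T^{-1/2}+(\Delta+L_0+\sigma)T^{-1/4})$ for NSGD-M with stepsize $\min\{T^{-3/4},(8L_1\sqrt T)^{-1}\}$. As they observe, this stepsize does not involve $L_1$ once $T=\Omega(L_1^4)$. For shorter horizons it requires $L_1$, and our main task is to control those horizons without it. \citet{khirirat} analyze untuned normalized error feedback and also obtain exponential factors in $L_1$. For $L$-smooth objectives, there are tuning-free methods that compare several runs and return one point \citep{attia,khaled,zhao,jiang}. Their guarantees do not charge for the gradient norms of discarded runs.

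\paragraph{$(L_0,L_1)$-Smoothness.}
\citet{bzhang} gave a Hessian-free form of the condition and analyzed tuned momentum methods under it. For known parameters, \citet{liang} showed that the optimal complexity of finding an $\varepsilon$-stationary point is
\begin{equation}\label{eq:tuned}
\Theta\big((L_0\Delta\varepsilon^{-2}+L_1\Delta\varepsilon^{-1})(1+\sigma^2\varepsilon^{-2})\big).
\end{equation}

\paragraph{Lower Bound Theory.}
The lower bounds of \citet{hubler} and \citet{crawshaw} concern particular families of update rules. In convex optimization, the cost of unknown parameters for general algorithms was studied by \citet{boahen}, who found a trade-off curve with an exponential term, and by \citet{carmon}. We hide a gradient behind a rare oracle answer, a standard device that is also used by \citet{arjevani}.

\section{Preliminaries}

\paragraph{Notation.}
Norms are Euclidean, $0/\norm0:=0$, and $u_+:=\max\{u,0\}$. The letter $C$ denotes absolute constants whose value may change between occurrences. For $L\ge0$ and $B\ge1$ we write
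\[
\Psi(L,B):=\Big(\frac{L^4}{\log(B(e+L))}\Big)^{1/3},\qquad \Phi(L,B):=L+\Psi(L,B).
\]

\paragraph{Problem Setup.}
A query at $x$ returns $\nabla f(x,\xi)$ for a fresh, independent sample $\xi$. The sequence $x_1,x_2,\dots$ lists \emph{all} queried points, with repetitions, and $R_T$ is defined from it as in \eqref{eq:old}. Thus $T$ always counts oracle calls. Our assumptions are those of \citet{hubler}.

\begin{assum}[Lower Boundedness]\label{as:lb}
$F^*:=\inf F$ is finite. We set $\Delta:=F(x_1)-F^*$.
\end{assum}

\begin{assum}[Bounded Variance]\label{as:var}
For every $x$, we have $\E\nabla f(x,\xi)=\nabla F(x)$ and $\E\norm{\nabla f(x,\xi)-\nabla F(x)}^2\le\sigma^2$.
\end{assum}

\begin{assum}[$(L_0,L_1)$-Smoothness]\label{as:smooth}
$F$ is differentiable, $L_0,L_1\ge0$, and whenever $c>0$ and $L_1\norm{x-y}\le c$,
\[
\norm{\nabla F(x)-\nabla F(y)}\le
\Big(\Big(1+e^c-\frac{e^c-1}{c}\Big)L_0+\frac{e^c-1}{c}L_1\norm{\nabla F(x)}\Big)\norm{x-y}.
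\]
\end{assum}

For twice continuously differentiable $F$, Assumption~\ref{as:smooth} is equivalent to $\norm{\nabla^2F}\le L_0+L_1\norm{\nabla F}$ \citep[Lemma 1]{hubler}.

\section{Parameter-Agnostic Upper Bounds}

We describe the method in Section~\ref{sec:method} and state its guarantees in Section~\ref{sec:guarantees}. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Guarded NSGD-M}\label{sec:method}

Algorithm~\ref{alg} runs NSGD-M \citep{cutkosky} in epochs of geometrically growing length, each started from $x_1$. A guard ends an epoch when its gradient norms appear to add up to more than they would by staying at $x_1$.

Single stochastic gradients are too noisy to estimate this sum. The guard therefore audits randomly chosen iterates with a large batch. Since the gradient can explode between two audits, it also checks the smaller of two stochastic gradient norms at every step. This minimum has a finite fourth moment, which makes false alarms cheap.

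The restarts are the usual doubling trick. The stopping rule follows the break-even idea of \citet{karlin}, and falling back to a safe baseline resembles conservative bandits \citep{wu}. Random audits are used in label efficient prediction \citep{cesa}.

\begin{algorithm2e}[t]
\caption{Guarded NSGD-M}\label{alg}
\DontPrintSemicolon
\KwIn{Starting point $x_1\in\R^d$, scale $\eta>0$}
\For{$b=2,4,8,\dots$}{
 $n\gets b^2$,\quad $\gamma\gets\eta n^{-3/4}$,\quad $\beta\gets1-1/b$\;
 Query $x_1$ a total of $b$ times and let $m_0$ be the mean answer\;
 $Q\gets b\norm{m_0}$,\quad $Z_0\gets0$,\quad $y_1\gets x_1$\;
 \For{$t=1,\dots,n$}{
  Query $y_t$ twice to get $g_t,g_t'$, and set $W_t\gets\min\{\norm{g_t},\norm{g_t'}\}$\;
  Draw $I_t\sim\mathrm{Bernoulli}(1/b)$ independently\;
  \lIf{$I_t=1$}{query $y_t$ another $b$ times and let $\bar g_t$ be the mean answer}
  $Z_t\gets Z_{t-1}+I_t\norm{\bar g_t}$\;
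  \If{$Z_t+W_t>Q$ or $I_1+\dots+I_t\ge2b$}{
   \emph{Alarm:} spend $n$ queries at $x_1$ and go to the next epoch\;}
  $m_t\gets\beta m_{t-1}+(1-\beta)g_t$\;
  $y_{t+1}\gets y_t-\gamma\,m_t/\norm{m_t}$\;
 }
}
\end{algorithm2e}

\subsection{Convergence Guarantees}\label{sec:guarantees}

The analysis distinguishes three phases, governed by $\kappa:=\eta L_1$. In the first, one step can increase the gradient by a huge factor, but the epoch is too short to travel far. In the second, the steps are short enough for the guard to react, and an epoch costs about as much as staying at $x_1$. In the third, which starts at $n\approx\kappa^4$, NSGD-M converges and the guard costs only a constant factor. The number $B$ below sets the boundary between the first two phases. It is not an input of the algorithm.

\begin{theorem}[Convergence of Guarded NSGD-M]\label{thm:upper}
Let Assumptions~\ref{as:lb}--\ref{as:smooth} hold, let $\eta>0$, and set $\kappa:=\eta L_1$ and $M:=\Delta/\eta+\eta L_0$. For all $T\ge1$ and all $B\ge1$, Algorithm~\ref{alg} satisfies
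\[
R_T\le C\,\frac{M+\sigma}{T^{1/4}}
+C\,\frac{e^{2\Phi(\kappa,B)}M+B\sigma\min\{T^{3/4},\kappa^3\}}{T}.
\]
\end{theorem}

For a direct comparison with \eqref{eq:old}, we use the same scale $\eta=1/7$.

\begin{corollary}\label{cor:main}
Under the same assumptions and with $\eta=1/7$, the following bounds hold for all $T\ge1$ and $B\ge1$:
\begin{align}
R_T&\le C\,\frac{\Delta+L_0+\sigma}{T^{1/4}}+C\,\frac{\Delta+L_0}{T}\exp\Big(\frac{L_1^{4/3}}{\log^{1/3}(e+L_1)}\Big),\label{eq:main1}\\
R_T&\le C\,(\Delta+L_0+\sigma)\Big(\frac1{T^{1/4}}+\frac{e^{L_1}}{T}\Big),\label{eq:main2}\\
R_T&\le C\,\frac{e^{\Phi(L_1,B)}(\Delta+L_0)+B\sigma}{T^{1/4}}.\label{eq:main3}
\end{align}
\end{corollary}

Up to an absolute constant, \eqref{eq:main1} is at most \eqref{eq:old} for all values of the parameters. Moreover, the whole exponential cost is incurred during the first $O(\kappa^4)$ queries.

\begin{corollary}\label{cor:tail}
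In the setting of Theorem~\ref{thm:upper}, every integer $T\ge\max\{1,(20\kappa)^4\}$ satisfies
\[
\frac2T\sum_{T/2<t\le T}\E\norm{\nabla F(x_t)}\le C\,\frac{M+\sigma}{T^{1/4}}.
\]
\end{corollary}

A uniformly random point from the second half of the run is thus $\varepsilon$-stationary in expectation after $O(1+\kappa^4+(M+\sigma)^4\varepsilon^{-4})$ queries. This recovers the long-horizon guarantee of \citet{liu} without knowing $T$. The waiting time has the right order: for $\Delta=L_0=\sigma=1$, the lower bound in \eqref{eq:tuned} shows that accuracy $O(T^{-1/4})$ requires $T=\Omega(L_1^4)$.

\section{Parameter-Agnostic Lower Bounds}

We now show that the exponents in Corollary~\ref{cor:main} are optimal. Section~\ref{sec:frame} specifies the algorithms and guarantees under consideration, and Section~\ref{sec:lower} proves the lower bound.

\subsection{Attainable Guarantees}\label{sec:frame}

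A \emph{randomized first-order algorithm} starts at $x_1=0$ and chooses $x_{t+1}$ as a measurable function of a random seed and the first $t$ stochastic gradients. These functions may depend on $T$, but not on the problem parameters. It suffices to consider $d=1$, since our hard instances extend to $\R^d$ by ignoring the other coordinates.

\begin{definition}[Attainable Pair]
Let $q\ge0$ and $A,B\colon[0,\infty)\to[1,\infty)$. The pair $(A,B)$ is \emph{$q$-attainable} if some randomized first-order algorithm satisfies
\begin{equation}\label{eq:attain}
R_T\le\frac{\log^q(eT)}{T^{1/4}}\big(A(L_1)(\Delta+L_0)+B(L_1)\sigma\big)
\end{equation}
for all $T\ge1$, all $L_0,L_1,\sigma\ge0$, and all instances obeying Assumptions~\ref{as:lb}--\ref{as:smooth} with these constants.
\end{definition}

The guarantee \eqref{eq:old} has this form with $q=1$ and constant $B$. By \eqref{eq:main3}, the pair $(Ce^{\Phi(\cdot,B(\cdot))},CB)$ is $0$-attainable for every function $B\ge1$.

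\subsection{Lower Bound for All First-Order Methods}\label{sec:lower}

\begin{theorem}[Optimality of the Exponent]\label{thm:lower}
Let $(A,B)$ be $q$-attainable. There are $c,\bar L>0$, depending only on $A(0)$ and $q$, such that
\[
\log A(L)\ge c\,\bigg(L+\frac{\Psi(L,B(L))}{\log^{4q/3}L}\bigg)\qquad\text{for all }L\ge\bar L.
\]
For $q=0$, this reads $\log A(L)\ge c\,\Phi(L,B(L))$.
\end{theorem}

If $B$ is constant or polynomial, the optimal order of $\log A$ for $q=0$ is therefore $L_1^{4/3}/\log^{1/3}L_1$. Allowing powers of $\log T$ can change only the power of the logarithm. However large $B$ is, $A$ remains at least $e^{cL_1}$.

The idea is as follows. To be fast on a smooth ramp, the algorithm must travel a distance of about $T^{1/4}$ in $T$ queries. It then jumps over some interval of length about $T^{-3/4}$. Noise can disguise an exponential wall as the ramp up to that interval. After the jump, the gradient exceeds $\sigma$ by a factor of roughly $e^{L_1T^{-3/4}}$, and it exceeds $\Delta$ by a factor of roughly $e^{L_1T^{1/4}}$. Either $B$ covers the first factor or $A$ covers the second.

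For $D\ge2$, define the ramp $F_D$ by $F_D(0)=0$ and $F_D'(x):=-\min\{1,(D+1-x)_+\}$. It is $(1,0)$-smooth and has $\Delta=D+1/2$.

\begin{lemma}\label{lem:hard}
Let $T\ge1$, $D\ge2$, $L\ge1$ and $w:=D/(2T)$. Suppose that an algorithm has $R_T\le1/2$ on $F_D$ with exact gradients.
\begin{enumerate}[label=\roman*)]
\item There is a convex $(2L,L)$-smooth function with $\Delta\le D+2$ on which, with exact gradients, $R_T\ge(\cosh(Lw)-2)/(2T^2)$.
\item There are $z\ge D/2$ and an unbiased oracle for $F(x)=e^{Lx}/L$, with error at most $4Te^{Lz}$ almost surely, for which $R_T\ge e^{L(z+w)}/(4T^2)$. This function is $(0,L)$-smooth and has $\Delta\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar x_1,\dots,\bar x_T$ be the queries made when every answer is $-1$. They depend only on the seed. If they are all at most $D$, they are also the queries made on $F_D$, and their average gradient norm is $1$. Hence $\Prob(\max_t\bar x_t>D)\ge1/2$.

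Split $(D/2,D]$ into $T$ half-open intervals of length $w$. Since $\bar x_1=0$, at least one of them contains no $\bar x_t$. By a union bound, there is a deterministic $z\in[D/2,D)$ such that the event
\[
\mathcal J:=\{\max\nolimits_t\bar x_t>D\text{ and no $\bar x_t$ lies in }(z,z+w]\}
\]
has probability at least $1/(2T)$. On $\mathcal J$, the first $\bar x_t$ that exceeds $z$ also exceeds $z+w$. Consequently, on $\mathcal J$, any run in which all queries in $(-\infty,z]$ are answered by $-1$ makes a query beyond $z+w$ by time $T$.

i) Let $F'(x):=\cosh(L(x-z)_+)-2$. Then $F$ is twice continuously differentiable and
\[
0\le F''\le L(F'+2)\le2L+L|F'|.
\]
We have $F'\ge-1$ everywhere and $F'>0$ beyond $z+2$, so $\Delta\le D+2$. Since $F'=-1$ on $(-\infty,z]$, on $\mathcal J$ some query has $F'\ge\cosh(Lw)-2$. This gives the claim.

ii) Let $\xi\sim\mathrm{Bernoulli}(1/(2T))$ and
\[
\nabla f(x,\xi):=\begin{cases}-1+2T\xi\,(e^{Lx}+1),&x\le z,\\ e^{Lx},&x>z.\end{cases}
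\]
For $x\le z$ the error is $(2T\xi-1)(e^{Lx}+1)$, which has mean zero and absolute value at most $4Te^{Lz}$. With probability at least $1/2$, independently of the seed, the first $T$ samples are all zero. With probability at least $1/(4T)$, some query therefore has $F'\ge e^{L(z+w)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The ramp has $\Delta+L_0\le2D$. By \eqref{eq:attain}, Lemma~\ref{lem:hard} thus applies whenever
\begin{equation}\label{eq:range}
2\le D\le\frac{T^{1/4}}{4A(0)\log^q(eT)}.
\end{equation}
In this case the prefactor $\log^q(eT)/T^{1/4}$ in \eqref{eq:attain} is at most $1$.

First take $D=2$ and a horizon $T_0$, depending only on $A(0)$ and $q$, for which \eqref{eq:range} holds. Part i) gives $(4+2L)A(L)\ge(\cosh(L/T_0)-2)/(2T_0^2)$. For all sufficiently large $L$, this implies
\begin{equation}\label{eq:linear}
\log A(L)\ge L/(2T_0).
\end{equation}

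Fix such an $L\ge6$, write $\Psi:=\Psi(L,B(L))$, and set
\[
\lambda:=\log(B(L)(e+L)),\qquad h:=4A(0)(2\log L)^q,\qquad\theta:=\frac{L}{12h\lambda}.
\]
It remains to show that $\log A(L)\ge\Psi/(20T_0h^{4/3})$. If $\theta<(4h)^3$, then $\Psi=L(L/\lambda)^{1/3}\le10h^{4/3}L$, and \eqref{eq:linear} suffices.

Otherwise, take $T:=\lfloor\theta^{4/3}\rfloor$ and $D:=T^{1/4}/h$. Then $D\ge\theta^{1/3}/(2h)\ge2$. Also $T\le L^{4/3}$, so $\log(eT)\le2\log L$ and \eqref{eq:range} holds. Furthermore,
\[
Lw=\frac{L}{2hT^{3/4}}\ge6\lambda,\qquad\text{so}\qquad e^{Lw}\ge B(L)L^6\ge32B(L)T^3.
\]
Part ii) and \eqref{eq:attain} now give
\[
8TB(L)e^{Lz}\le\frac{e^{L(z+w)}}{4T^2}\le R_T\le A(L)+4TB(L)e^{Lz}.
\]
Hence $A(L)\ge e^{Lz}$, and
\[
\log A(L)\ge\frac{LD}2\ge\frac{L\theta^{1/3}}{4h}\ge\frac{\Psi}{10h^{4/3}}.\qedhere
\]
\end{proof}

\section{Conclusion}

For the average gradient norm, an exponential price in $L_1$ is unavoidable, but it can be confined to a term of order $1/T$. If the noise term is to stay free of $L_1$, the optimal price is $\exp(\Theta(L_1^{4/3}/\log^{1/3}L_1))$. If the noise term may share it, the optimal price is $\exp(\Theta(L_1))$. Guarded NSGD-M attains both.

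Our second hard instance uses noise that depends on the query point. It would be interesting to know whether the same trade-off holds for additive noise with a fixed distribution, or when exact function values are available.

\appendix

\section{Basic Properties of $(L_0,L_1)$-Smoothness}

We need the following standard estimates \citep[cf.][]{bzhang,hubler}.

\begin{lemma}\label{lem:basic}
Let Assumptions~\ref{as:lb} and~\ref{as:smooth} hold and set $\ell(x):=L_0+L_1\norm{\nabla F(x)}$. If $r>0$ and $\norm{y-x}\le r$, then
\begin{enumerate}[label=\roman*)]
\item $\norm{\nabla F(y)-\nabla F(x)}\le re^{L_1r}\ell(x)$;
\item $\norm{\nabla F(y)}\le e^{L_1r}(\norm{\nabla F(x)}+L_0r)$;
\item $F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\frac12r^2e^{L_1r}\ell(x)$;
\item if $L_1r\le1/2$, then $\norm{\nabla F(x_1)}\le2\Delta/r+2L_0r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use Assumption~\ref{as:smooth} with $c=L_1r$, or let $c\downarrow0$ if $L_1=0$. The inequalities $1\le(e^c-1)/c\le e^c$ give i). They also bound the gradient difference by $e^cL_0r+(e^c-1)\norm{\nabla F(x)}$, which gives ii). Integrating i) along the segment from $x$ to $y$ gives iii). For iv), write $G=\norm{\nabla F(x_1)}$ and apply iii) to a step of length $r$ against the gradient. This yields $\Delta\ge rG-r^2(L_0+L_1G)\ge rG/2-L_0r^2$.
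\end{proof}

\section{Technical Lemmas}

In this section, Assumptions~\ref{as:lb}--\ref{as:smooth} hold and we fix one epoch $b$. Its parameters are $n=b^2$ and $\gamma=\eta b^{-3/2}$, and we set
\[
a:=L_1\gamma=\kappa b^{-3/2},\qquad\nu:=\sigma/\sqrt b.
\]
The epoch makes at least $n$ queries. It contains at most $2b$ audits, so it makes at most $b+2n+2b^2+n\le6n$ queries.

For the analysis, we generate $g_t,g_t',\bar g_t,I_t,Z_t,W_t,m_t,y_{t+1}$ for every $t\le n$, ignoring alarms and drawing $\bar g_t$ even if $I_t=0$. Let $\tau$ be the first $t$ at which the alarm condition holds, with $\tau=\infty$ if there is none. The algorithm follows this process up to time $\tau$. Unless indicated otherwise, sums and maxima over $t$ in this section run over $1,\dots,n$.

Let $\Fc_t$ be generated by $m_0$ and the randomness of steps $1,\dots,t$. Both $G_t:=\norm{\nabla F(y_t)}$ and the event $\{t\le\tau\}$ are $\Fc_{t-1}$-measurable. The iterates stay in a bounded set, so the $G_t$ are bounded, and $G_1=\norm{\nabla F(x_1)}$ is deterministic. Let $K_b$ be the expected sum of the true gradient norms over all queries of the epoch. Step $t$ makes $2+bI_t$ queries at $y_t$, which gives
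\begin{equation}\label{eq:cost}
K_b=bG_1+3\,\E\sum_t\one\{t\le\tau\}G_t+nG_1\Prob(\tau\le n).
\end{equation}

Let $\zeta_t,\zeta_t',\bar\zeta_t$ be the differences between $g_t,g_t',\bar g_t$ and $\nabla F(y_t)$. Let $\mu_t:=m_t-\nabla F(y_t)$ for $t\ge0$, where $y_0:=x_1$.

\begin{lemma}[Noise Bounds]\label{lem:noise}
The following hold.
\begin{enumerate}[label=\roman*)]
\item $\E[\norm{\zeta_t}\mid\Fc_{t-1}]\le\sigma\le b\nu$, and likewise for $\zeta_t'$.
\item Each of $\mu_0$, $\bar\zeta_t$ and $b^{-1}\sum_{s=1}^t\beta^{t-s}\zeta_s$ has expected norm at most $\nu$.
\item $\E\max_t\min\{\norm{\zeta_t},\norm{\zeta_t'}\}\le b\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part i) is Jensen's inequality. Each vector in ii) is a weighted sum of oracle errors with weights $w_i\in[0,1/b]$ and $\sum_iw_i\le1$. The errors are martingale differences, so the second moment is at most $\sigma^2\sum_iw_i^2\le\nu^2$. For iii), conditional independence gives
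\[
\E\min\{\norm{\zeta_t},\norm{\zeta_t'}\}^4\le\E\big[\norm{\zeta_t}^2\norm{\zeta_t'}^2\big]\le\sigma^4.
\]
The expected maximum is therefore at most $(n\sigma^4)^{1/4}=b\nu$.
\end{proof}

The next lemma is the central estimate. It needs no restriction on the stepsize, and its exponential factor involves the length of one step only.

\begin{lemma}[Guard Lemma]\label{lem:guard}
Every epoch satisfies $K_b\le84\,n\,(1+e^a/b)(G_1+L_0\gamma+\nu)$.
\end{lemma}

\begin{proof}
Define the $\Fc_0$-measurable level $\Lambda:=2Q+8\sigma$. By Lemma~\ref{lem:noise},
\[
\E Q\le b(G_1+\nu),\qquad\E\Lambda\le10b(G_1+\nu).
\]
We classify the visited points by the $\Fc_{t-1}$-measurable indicators
\[
J_t:=\one\{t\le\tau,\ G_t\le\Lambda\},\qquad H_t:=\one\{t\le\tau,\ G_t>\Lambda\}.
\]

\emph{Points below the level.} No alarm occurs before $\tau$, so $\sum_t\one\{t<\tau\}I_t\norm{\bar g_t}\le Q$. We use $G_t\le\norm{\bar g_t}+\norm{\bar\zeta_t}$ for $t<\tau$, and $J_tG_t\le\Lambda$ for $t=\tau$. This gives
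\[
\sum_tI_tJ_tG_t\le Q+\sum_tI_t\norm{\bar\zeta_t}+\Lambda.
\]
The coin $I_t$ has mean $1/b$ and is independent of $\Fc_{t-1}$ and $\bar\zeta_t$. Hence
\begin{equation}\label{eq:below}
\E\sum_tJ_tG_t=b\,\E\sum_tI_tJ_tG_t\le b(\E Q+b\nu+\E\Lambda)\le12n(G_1+\nu).
\end{equation}

\emph{Points above the level.} If $H_t=1$ and $\tau>t$, then $W_t\le Q<G_t/2$. One of $\norm{\zeta_t}$ and $\norm{\zeta_t'}$ must then exceed $G_t/2$. By Markov's inequality,
\begin{equation}\label{eq:pass}
\Prob(\tau>t\mid\Fc_{t-1})\le\frac{4\sigma}{G_t}\le\frac12\qquad\text{on }\{H_t=1\}.
\end{equation}
It follows that $H_t\le2\Prob(\tau=t\mid\Fc_{t-1})$. Summing over $t$, we get
\begin{equation}\label{eq:count}
\E\Big[\sum_tH_t\Bigm|\Fc_0\Big]\le2.
\end{equation}
For $t<n$, Lemma~\ref{lem:basic} ii) gives $G_{t+1}\le e^a(G_t+L_0\gamma)$. If $H_{t+1}=1$, then $\tau>t$, and either $G_t\le\Lambda$ or $H_t=1$. Therefore
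\[
H_{t+1}G_{t+1}\le e^a\big((\Lambda+L_0\gamma)H_{t+1}+H_tG_t\one\{\tau>t\}\big).
\]
By \eqref{eq:pass}, $\E[H_tG_t\one\{\tau>t\}]\le4\sigma\E H_t$. Summing and using \eqref{eq:count} for both terms yields
\begin{equation}\label{eq:above}
\E\sum_tH_tG_t\le G_1+e^a(2\E\Lambda+2L_0\gamma+8\sigma)\le G_1+28be^a(G_1+L_0\gamma+\nu).
\end{equation}
Inserting \eqref{eq:below}, \eqref{eq:above} and $\Prob(\tau\le n)\le1$ into \eqref{eq:cost} proves the lemma.
\end{proof}

It remains to show that the guard does not spoil convergence in long epochs.

\begin{lemma}[Convergence Phase]\label{lem:conv}
If $b\ge100\kappa^2$, then $K_b\le70(Mn^{3/4}+n\nu)$.
\end{lemma}

\begin{proof}
Let $\rho:=b\gamma=\eta/\sqrt b$. Then $a\le L_1\rho\le1/10$, so $e^a\le e^{L_1\rho}\le2$. Also,
\[
\Delta/\gamma+n\rho L_0=Mn^{3/4}.
\]

\emph{The run without alarms.} We bound $S:=\sum_t\E G_t$ by the argument of \citet{cutkosky}. The inner product of $\nabla F(y_t)$ and $m_t/\norm{m_t}$ is at least $\norm{m_t}-\norm{\mu_t}\ge G_t-2\norm{\mu_t}$. Lemma~\ref{lem:basic} iii) thus gives
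\begin{equation}\label{eq:descent}
F(y_{t+1})\le F(y_t)-\gamma G_t+2\gamma\norm{\mu_t}+\gamma^2\ell(y_t).
\end{equation}
Unrolling the momentum recursion yields
\[
\mu_t=\beta^t\mu_0+\frac1b\sum_{s=1}^t\beta^{t-s}\zeta_s+\sum_{s=1}^{t-1}\beta^{t-s}\big(\nabla F(y_s)-\nabla F(y_{s+1})\big).
\]
By Lemma~\ref{lem:noise} ii), Lemma~\ref{lem:basic} i) and $\sum_{j\ge0}\beta^j=b$, we obtain $\sum_t\E\norm{\mu_t}\le2n\nu+2\rho(nL_0+L_1S)$. Summing \eqref{eq:descent} now gives $S\le\Delta/\gamma+4n\nu+5\rho(nL_0+L_1S)$. Since $5\rho L_1\le1/2$,
\begin{equation}\label{eq:S}
S\le10Mn^{3/4}+8n\nu.
\end{equation}

\emph{The cost of an alarm.} The sum $\sum_tI_t$ has mean $b$ and variance at most $b$. By Chebyshev's inequality, it reaches $2b$ with probability at most $1/b$. Any other alarm implies $Q<Z_n+\max_tW_t$. Since $nG_1\le bQ+n\norm{\mu_0}$, we conclude that
\[
nG_1\Prob(\tau\le n)\le bG_1+n\nu+b\,\E Z_n+b\,\E\max_tW_t.
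\]
Here $b\,\E Z_n=\sum_t\E\norm{\bar g_t}\le S+n\nu$.

Every $t$ lies in a block of $b$ consecutive indices in $\{1,\dots,n\}$. For each $s$ in that block, $\norm{y_t-y_s}\le\rho$, so $G_t\le2(G_s+L_0\rho)$ by Lemma~\ref{lem:basic} ii). Summing over the block shows that $b\max_tG_t\le2\sum_tG_t+2b\rho L_0$. With $W_t\le G_t+\min\{\norm{\zeta_t},\norm{\zeta_t'}\}$ and Lemma~\ref{lem:noise} iii), we get
\[
b\,\E\max_tW_t\le2S+2b\rho L_0+n\nu.
\]

Inserting these bounds into \eqref{eq:cost} gives $K_b\le2bG_1+6S+2b\rho L_0+3n\nu$. We have $b\rho L_0\le Mn^{3/4}$, and Lemma~\ref{lem:basic} iv) with $r=\rho$ gives $bG_1\le2Mn^{3/4}$. The claim now follows from \eqref{eq:S}.
\end{proof}

\section{Missing Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Each epoch $b\ge4$ is preceded by at least $b^2/4$ queries. The first $T$ queries therefore belong to epochs with $b^2\le4T$, and
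\begin{equation}\label{eq:sum}
TR_T\le\sum_{b:\,b^2\le4T}K_b,
\end{equation}
where $b$ ranges over $2,4,8,\dots$. Note that $n\nu=\sigma n^{3/4}$. Lemma~\ref{lem:basic} iv) with $r=\eta/(2+2\kappa)$ gives
\begin{equation}\label{eq:G1}
G_1+\eta L_0\le5(1+\kappa)M.
\end{equation}
Write $\Psi:=\Psi(\kappa,B)$. We bound $K_b$ separately in the three phases.

\emph{First phase: $b<100\kappa^2$ and $e^a>Bb$.} Set $u:=b^{3/2}$. The second condition says that $u\log(Bb)<\kappa$. In particular, $\kappa>1$ because $b\ge2$. Using $\log v\le v/e$ for $v>0$, we find
\[
u\log(B(e+\kappa))=u\log(Bu)+u\log\frac{e+\kappa}{u}\le\frac32\kappa+\frac{e+\kappa}{e}\le3\kappa.
\]
Hence $\kappa\sqrt b=\kappa u^{1/3}\le3^{1/3}\Psi\le2\Psi$. The epoch makes at most $6n$ queries, all within distance $n\gamma=\eta\sqrt b$ of $x_1$. By Lemma~\ref{lem:basic} ii) and \eqref{eq:G1},
\[
K_b\le6ne^{\kappa\sqrt b}\big(G_1+\eta L_0\sqrt b\big)\le Cb^{5/2}(1+\kappa)e^{2\Psi}M.
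\]

\emph{Second phase: $b<100\kappa^2$ and $e^a\le Bb$.} Since $a\le\kappa$, we have $1+e^a/b\le2\min\{e^\kappa,B\}$. Lemma~\ref{lem:guard}, $\gamma\le\eta$ and \eqref{eq:G1} give
\[
K_b\le Cb^2(1+\kappa)e^\kappa M+CBn\nu.
\]

\emph{Third phase: $b\ge100\kappa^2$.} Lemma~\ref{lem:conv} gives $K_b\le70(M+\sigma)n^{3/4}$.

All sums over $b$ are geometric. The third phase contributes at most $C(M+\sigma)T^{3/4}$ to \eqref{eq:sum}. The noise terms of the second phase contribute at most $CB\sigma\min\{T^{3/4},\kappa^3\}$. Since $(1+\kappa)^6\le Ce^\kappa$, the remaining terms contribute at most
\[
C(1+\kappa)^6(e^{2\Psi}+e^\kappa)M\le Ce^{2\Phi(\kappa,B)}M.
\]
Dividing by $T$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Here $\kappa=L_1/7$ and $M\le7(\Delta+L_0)$. From $\log(B(e+L_1))\le3\log(B(e+\kappa))$ we get $\Phi(\kappa,B)\le\Phi(L_1,B)/7$, which proves \eqref{eq:main3}.

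For \eqref{eq:main1}, take $B=1$. Since $\log(e+L)\le L$ for $L\ge2$, we have $L_1\le\Psi(L_1,1)+2$. Thus $2\Phi(\kappa,1)\le\Psi(L_1,1)+1$.

For \eqref{eq:main2}, take $B=e^\kappa$. Then $2\Phi(\kappa,B)\le4\kappa\le L_1$ and $B\kappa^3\le Ce^{L_1}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tail}]
The epochs with $b<100\kappa^2$ make at most $6\cdot\frac43\cdot10^4\kappa^4\le T/2$ queries in total. Every query with $T/2<t\le T$ therefore belongs to an epoch with $b\ge100\kappa^2$ and $b^2\le4T$. Summing Lemma~\ref{lem:conv} over these epochs gives the claim.
\end{proof}

\begin{remark}[Heavy Tails]
Suppose that the oracle error only has a $p$-th moment bounded by $\sigma^p$, for an unknown $p\in(1,2]$. Then Lemma~\ref{lem:noise} holds with $\nu:=3\sigma b^{1/p-1}$. Part ii) follows from Jensen's inequality and the bound $\E\norm{\sum_iv_i}\le2\sqrt2\,\E(\sum_i\norm{v_i}^p)^{1/p}$ for martingale differences \citep[Lemma 4.3]{liu}. Part iii) follows by using the power $2p$ in place of $4$. Lemmas~\ref{lem:guard} and~\ref{lem:conv} use the noise only through Lemma~\ref{lem:noise}, and now $n\nu=3\sigma n^{(p+1)/(2p)}$. The same algorithm thus satisfies \eqref{eq:main1} with $\sigma T^{-1/4}$ replaced by $\sigma T^{-(p-1)/(2p)}$.
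\end{remark}

\end{document}
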